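# Data transformations that remove every spurious local minimum of k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2020) argue that label-preserving data transformations can speed up clustering while leaving its optimum in place. Their non-convex guarantee assumes that the loss is already well behaved. We ask how much such a transformation can achieve on the actual $k$-means loss.

For every dataset whose $k$ optimal centers are affinely independent, in dimension at least $2k-1$, we construct a randomized transformation that keeps every label and keeps the optimum exactly. Once it is given enough weight, the loss has no other local minimum. In particular, for every $k$ there are arbitrarily well-separated smooth mixtures on which $k$-means has no spurious local minima.

We also prove a lower bound against all transformations that keep the labels and the optimum. On seven points with aspect ratio of order $\Delta$, each of them leaves a suboptimal plateau that holds gradient descent for $\Omega(\Delta^3)$ steps.

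## 1 Introduction

Self-supervised clustering methods train on transformed copies of the data along with the originals. Kumar et al. (2020) propose an explanation based on optimization. A good transform keeps each point in its ground truth cluster, preserves the optimum, and adds curvature. For non-convex losses they require the smoothed loss to be strongly convex around its minimizer at every scale, even before the transform is added. The transform then improves a constant in the rate.

The main obstacle in $k$-means is of another kind. Even on well-separated data, a local minimum can spend two centers on one cluster while two other clusters share a center. To repair it, a center must travel between clusters, and more curvature at the optimum does not move it. We study whether a transform can remove such minima. Our contributions are:

- A transform that preserves the labels and the optimum and removes all other local minima, including non-strict ones and those with nearly empty clusters (Theorem 4.1). The data need not be separated or balanced.
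- Smooth mixtures with a benign $k$-means landscape for every $k$, with any weights and any affinely independent centers (Corollary 4.1).
- A lower bound on the early phase of gradient descent that holds for every valid transform, at every weight and in every dimension (Theorem 4.2).

Our transform uses the ground truth, as the label-preservation assumption allows, and its weight is very large. It shows what is possible and is not a clustering algorithm. All proofs are in the appendix.

## 2 Related Work

Hazan et al. (2016) introduce the $\sigma$-nice functions on which the non-convex analysis of Kumar et al. rests. Kłopotek (2022) studies contractions within a cluster that preserve the optimal $k$-means partition. That work concerns the global optimum, whereas we control all local minima.

Trushkin (1982) and Kieffer (1983) prove that log-concave densities on the line have a unique locally optimal quantizer. Xu et al. (2016) prove global convergence of EM for two balanced Gaussians. With three or more clusters, Jin et al. (2016) find bad local maxima of the likelihood of well-separated Gaussian mixtures.

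Qian et al. (2020) is the closest work. They exhibit spurious $k$-means minima for three separated clusters, and they classify the local minima for separated ball and Gaussian mixtures. We show that a suitable cluster shape removes every spurious type in their classification. We know of no earlier benign example with an arbitrary number of well-separated clusters. From their analysis we borrow the principle that a local minimum cannot have much mass on its Voronoi boundaries.

Blanchard et al. (2025) show that heavy tails can draw a center out to a nearly empty cluster. It is also a known fact that tail index two is the neutral case: for Student's $t_2$ law, every threshold is stationary for 2-means. We use such tails to carry centers between clusters.

Vattani (2011) proves an exponential lower bound for Lloyd's algorithm on a fixed dataset. In our lower bound the data may be augmented after the instance and its solution are revealed.

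## 3 Background and Definitions

### 3.1 Problem Setting

For a measure $P$ on $\mathbb R^d$ with finite second moment and centers $W=(w_1,\dots,w_k)$, with $k\ge2$, let
$$F_P(W)=\int\min_a\|z-w_a\|^2\,dP(z).$$
The data form a finitely supported probability measure $\mu$, and $F=F_\mu$. The ground truth $W^*=(c_1,\dots,c_k)$ minimizes $F$. Its open Voronoi cells are $V_i$, and $m_i=\mu(V_i)$.

A transform $g$ is a random map, as with additive noise. Let $P_g$ be the law of $g(X)$ for $X\sim\mu$, and let $F_g=F_{P_g}$. With $\lambda$ transformed copies per data point, the expected augmented loss is
$$F^+=\frac{F+\lambda F_g}{1+\lambda}.$$
For $\lambda=\infty$ we set $F^+=F_g$.

### 3.2 Definitions and Notations

**Notation:** $B(z,r)$ is a Euclidean ball, and $G$ is a standard Gaussian vector. The positive constants $c,C$ may change from line to line.

**Definition 3.1 (Valid Transform).** A transform is *valid* at weight $\lambda$ if

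1. $X\in V_i$ implies $g(X)\in V_i$ almost surely, and
2. $W^*$ is a global minimizer of $F^+$.

The first condition is the positive self-supervision of Kumar et al. The second is the conclusion of their Unchanged Optima theorem. For $k$-means it has to be required separately, since slightly translating a cluster keeps its labels but moves its mean.

## 4 Data Transformation – Analytical Limits

The analysis has two parts, a construction and a lower bound. The construction uses two assumptions.

**Assumption 1-$\mathcal A$ (Ground Truth).** Every data point lies in some $V_i$, every $m_i$ is positive, and $c_i$ is the mean of the data in $V_i$.

This holds automatically at a global minimizer when there are at least $k$ distinct data points.

**Assumption 1-$\mathcal B$ (High Dimension).** The centers $c_1,\dots,c_k$ are affinely independent, and $d\ge2k-1$.

**Theorem 4.1 (Benign Transform).** *Under Assumptions 1-$\mathcal A$ and 1-$\mathcal B$, for every $\varepsilon>0$ there are a transform $g$ and a finite $\lambda_0$ such that the following hold for all $\lambda\in[\lambda_0,\infty]$.*

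1. *The transform is valid. The only local minimizers of $F^+$ on $(\mathbb R^d)^k$, strict or not, are the $k!$ orderings of $W^*$.*
2. *$P_g$ has a smooth positive density, and $\mathbb E\|g(X)-c_i\|^2\le\varepsilon$ for each data point $X\in V_i$.*
3. *Near $W^*$, $\nabla^2F^+\succeq(2-\varepsilon)\operatorname{diag}(m_1I,\dots,m_kI)$.*

Informally, one transform removes all spurious minima and gives nearly the largest possible curvature at the optimum. The constant 2 cannot be exceeded, because every valid transform satisfies $F^+(W)\le F^+(W^*)+\sum_im_i\|w_i-c_i\|^2$.

Taking $\mu=\sum_im_i\delta_{c_i}$ and $\lambda=\infty$ gives a statement about mixtures.

**Corollary 4.1.** *Under Assumption 1-$\mathcal B$, for any positive weights $m_i$ summing to one, there are smooth positive densities arbitrarily close to $\sum_im_i\delta_{c_i}$ in 2-Wasserstein distance whose $k$-means loss has no local minimizer other than the orderings of $W^*$.*

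### 4.1 Benign Transform Example

Take a subspace $E$ of dimension $k-1$ and orthonormal vectors $e_1,\dots,e_k$ perpendicular to it. Write $h_j(z)=\langle z,e_j\rangle$. Given affinely independent base points $o_1,\dots,o_k\in E$ and a large number $H$, put
$$\xi=o_1+H\sum_{j}e_j,\qquad q=H^{-6},\qquad \theta_j=q\|\xi-o_j\|^2,\qquad T_j=\frac{\|\xi-o_j\|^2}{2H}.$$
The *skeleton* $\nu$ has an atom of mass $q$ at the *hub* $\xi$, together with $k$ *rays*. Ray $j$ is the segment $\{o_j+xe_j:s_j\le x\le T_j\}$ with density
$$\rho_j(x)=\frac{\theta_j}{2x^3}.$$
Let $\nu_1$ be ray 1 together with the hub, and let $\nu_j$ be ray $j$ for $j>1$. Choose $s_j$ so that $\nu_j$ has mass $m_j$.

The design works as follows. A spare center in a cluster is pushed up that cluster's ray toward the hub. The tip of each ray is equidistant from the hub and from the ray's base. A center at the hub therefore captures the tip of any cluster whose own center is displaced, and it is then drawn down that ray.

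To obtain a smooth density, translate each $\nu_i$ by at most $\tau$ and multiply it by a factor $\omega_i\in[1-\tau,1+\tau]$. Call the sum $\nu_\tau$, and set $p_\tau=\nu_\tau*N(0,\tau^2I)$.

**Lemma 4.1 (Calibration).** *For large $H$, the base points and a rigid motion can be chosen so that $\nu_i$ has mean $c_i$ and support in $V_i$. Before the rigid motion, the base points converge to a nondegenerate simplex as $H\to\infty$. For each such $H$ and all small $\tau$, the translations and factors can be chosen so that $p_\tau$ has mass $m_i$ and mean $c_i$ on every $V_i$.*

The transform sends a data point in $V_i$ to a sample from $p_\tau$ conditioned on $V_i$. It preserves labels, and $P_g=p_\tau$.

### 4.2 Non-Convex Loss Analysis

We reduce local minima to partitions of the skeleton. Consider partitions into at most $k$ cells of positive mass, where each cell meets each ray in an interval or not at all. Single points of a ray are ignored.

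A cell $A$ has mass $Q_A$ and mean $y_A$. A *cut* $\alpha$ is a point $\zeta_\alpha=o_j+xe_j$ where a *lower* cell $B$ ends and an *upper* cell $A$ begins. Set $\sigma_{A\alpha}=1$, $\sigma_{B\alpha}=-1$, and $\sigma_{D\alpha}=0$ for all other cells $D$. Also set
$$\ell_\alpha=\frac{h_j(y_A)-h_j(y_B)}{\rho_j(x)}.$$

**Definition 4.1 (Stable Partition).** Such a partition is *stable* if both conditions below hold.

- **(S1)** Each point is at least as close to the mean of its own cell as to any other mean.
- **(S2)** For all real numbers $(t_\alpha)$,
$$\sum_A\frac1{Q_A}\Big\|\sum_\alpha\sigma_{A\alpha}t_\alpha(\zeta_\alpha-y_A)\Big\|^2\le\sum_\alpha t_\alpha^2\ell_\alpha .$$

Informally, these are the first- and second-order conditions for moving the cuts.

**Lemma 4.2 (No Cuts).** *For large $H$, every cell of a stable partition is a union of one or more whole rays, with the hub added to one cell. If there are $k$ cells, they are the supports of $\nu_1,\dots,\nu_k$.*

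Fix such an $H$. In the next two lemmas, $\tau\to0$ along a sequence, $\lambda\ge e^{1/\tau^3}$, and $W=W(\tau)$ is any local minimizer of $F^+$.

**Lemma 4.3 (Stable Limit).** *Along a subsequence, the Voronoi cells of $W$ whose mass does not vanish converge to a stable partition, after merging those whose centers tend to $\xi$. Their centers converge to its means.*

**Lemma 4.4 (No Idle Center).** *Along this subsequence, no Voronoi cell has vanishing mass.*

Together the lemmas force every local minimizer toward an ordering of $W^*$, where the loss is strictly convex.

### 4.3 Transform Effect on Early and Late Stages

Kumar et al. conclude that transforms help most at the start of training. For $k$-means in the worst case, this is the stage that no transform can make fast.

Let $k=7$, and let the data be seven equally weighted points $c_1,\dots,c_7$. The pairs $\{c_1,c_2\}$, $\{c_3,c_4\}$ and $\{c_5,c_6\}$ each have diameter 1. Distances between points of different pairs lie in $[\Delta,3\Delta]$. Finally, $\|c_7-c_6\|=1/200$.

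**Theorem 4.2 (Unavoidable Plateau).** *There are absolute constants $c,C,\Delta_0$ with the following property. For these data with $\Delta\ge\Delta_0$, in any dimension, and for every valid transform at any weight, there is a configuration $W_0$ such that:*

1. *Every $W$ obtained by moving each center of $W_0$ by at most $\Delta/10$ satisfies*
$$F^+(W)\ge F^+(W^*)+\tfrac1{30}\qquad\text{and}\qquad F^+(W)\ge F^+(W_0)-C/\Delta .$$
2. *Gradient descent with step sizes at most $1/2$, started within $\Delta^{-1/2}$ of $W_0$, has excess loss at least $1/30$ for its first $c\Delta^3$ iterations.*

The step bound $1/2$ is the usual $1/L$, since the curvature of the loss is at most 2. For $d\ge13$ the seven points can be affinely independent, so both theorems apply to the same data. Our transform then removes all spurious minima and gives a local linear rate independent of $\Delta$. Still, no valid transform makes the number of steps needed to reach that phase logarithmic in $\Delta$.

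## 5 Conclusion

Transforms that preserve the labels and the optimum can do much more than improve a strong convexity constant. In high dimension they can make the optimum the only local minimum of $k$-means. They cannot remove long plateaus.

Several questions remain open. Our $\lambda_0$ comes from a compactness argument and is not explicit. We do not know what is possible with $\lambda=1$, with a fixed finite set of transformed points, or when $d<2k-1$. Theorem 4.1 does not exclude saddle points, and we do not claim that the exponent in Theorem 4.2 is sharp.

## A Theoretical Analysis

### A.1 Preliminaries

We use three known facts.

**(P1)** For a measure with finite second moment, the loss attains its minimum for any number of centers (Graf and Luschgy, 2000).

**(P2)** Let $p$ be a smooth density with Gaussian tails. At distinct centers with Voronoi cells $U_a$, the loss $F_p$ is twice continuously differentiable, $\nabla_{w_a}F_p=2\int_{U_a}(w_a-z)p$, and
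$$\tfrac12\nabla^2F_p[v,v]=\sum_ap(U_a)\|v_a\|^2-J(v),$$
$$J(v)=\sum_{a<b}\int_{\partial U_a\cap\partial U_b}\frac{\big(\langle z-w_a,v_a\rangle-\langle z-w_b,v_b\rangle\big)^2}{\|w_a-w_b\|}\,p\,dS$$
(Pollard, 1982).

**(P3)** $\mathbb E|f(G)-\mathbb Ef(G)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f(G)\|$ (Pisier, 1986). By mollification this extends to bounded functions of locally bounded variation.

We also record some identities for the skeleton. The interval $[x,x']$ of ray $j$ has
$$\text{mass }\ \frac{\theta_j}4\Big(\frac1{x^2}-\frac1{x'^2}\Big),\qquad e_j\text{-moment }\ \frac{\theta_j}2\Big(\frac1x-\frac1{x'}\Big),\qquad\text{mean height }\ \frac{2xx'}{x+x'}.$$
The hub has $e_j$-moment $qH=\theta_j/(2T_j)$. So a cell $A$ that meets ray $j$ in $[x,x']$ satisfies
$$Q_Ah_j(y_A)=\frac{\theta_j}2\Big(\frac1x-\frac1{x'}+\frac{\mathbf 1_{\xi\in A}}{T_j}\Big)\le\frac{\theta_j}{2x}.\tag{1}$$
The tip of ray $j$ is at distance exactly $T_j$ from $\xi$. As $H\to\infty$, we have $\theta_j\asymp H^{-4}$, $s_j\asymp H^{-2}$ and $T_j\asymp H$. Hence for every cell $A$ and every $j$,
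$$0\le Q_Ah_j(y_A)=O(H^{-2}).\tag{2}$$
Finally, if $y=o_l+O(H^{-2})$ and $0\le x\le T_j$, then
$$\begin{aligned}\|o_j+xe_j-y\|^2&=x^2+\|o_j-o_l\|^2+O(1/H),\\ \|\xi-y\|^2&=kH^2+\|o_1-o_l\|^2+O(1/H).\end{aligned}\tag{3}$$

### A.2 Construction Proofs

#### A.2.1 Proof of Lemma 4.1

Let $\beta^0=(\|c_i-c_j\|^2)_{i<j}$. By affine independence and Cholesky factorization, every $\beta$ near $\beta^0$ lists the squared edge lengths of a nondegenerate simplex $(o_i)$ in $E$, depending continuously on $\beta$.

The mean of $\nu_i$ is $o_i+O(H^{-2})$. So the squared distances between the means are $\beta+\psi(\beta)$, with $\psi$ continuous and $O(H^{-2})$. Brouwer's theorem gives a fixed point of $\beta\mapsto\beta^0-\psi(\beta)$. There the means are congruent to $(c_i)$, and we choose coordinates in which they coincide. By (3), the support of $\nu_i$ lies in $V_i$.

Now fix $H$, and let $u_i$ be the translation of $\nu_i$. The supports are at positive distance from the cell boundaries, so
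$$p_\tau(V_i)=\omega_im_i+O(e^{-c/\tau^2}),\qquad\int_{V_i}(z-c_i)p_\tau=\omega_im_iu_i+O(e^{-c/\tau^2}).$$
The errors are continuous in $(\omega,u)$ and uniform over $|\omega_i-1|\le\tau$, $\|u_i\|\le\tau$. The required equations thus have the form $\omega_i=1+O(e^{-c/\tau^2})$ and $u_i=O(e^{-c/\tau^2})$. Brouwer's theorem solves them for small $\tau$. ∎

#### A.2.2 Proof of Lemma 4.2

Suppose the first assertion fails along a sequence $H\to\infty$. Pass to a subsequence on which the combinatorial type is fixed, and all masses and all ratios used below converge in $[0,\infty]$.

**Step 0: one cut.** Consider a cut at height $x$ on ray $j$, with lower cell $B$ and upper cell $A$. Let $A$ occupy $[x,x']$. By (S1), both means are at the same distance $R$ from the cut. Applying (S2) to this cut alone gives
$$\rho_j(x)R^2\Big(\frac1{Q_A}+\frac1{Q_B}\Big)\le h_j(y_A)-h_j(y_B).\tag{4}$$
Since $h_j(y_B)>0$, equation (1) yields
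$$R^2<x^2\Big(1-\frac x{x'}+\mathbf 1_{\xi\in A}\frac x{T_j}\Big)\le x^2.\tag{5}$$
Expanding $R^2<x^2$ shows that, for $y\in\{y_A,y_B\}$,
$$\|y-o_j\|^2<2x\,h_j(y),\qquad\text{and hence}\qquad\|y-o_j\|<2x.\tag{6}$$
For the upper cell, (1) and (6) give
$$Q_A\|y_A-o_j\|^2<\theta_j.\tag{7}$$

**Step 1: no cell is upper at cuts on two rays.** Give a cut at height $x$ on ray $l$ the coordinate $u=\theta_l/(4x^2)$. Up to an additive constant, this is the mass above the cut. Let $M_D=Q_Dy_D$ and $\Phi=\sum_D\|M_D\|^2/Q_D$.

Move each coordinate $u_\alpha$ at constant speed $t_\alpha$. Each $Q_D$ is affine in time, so
$$\big(\|M_D\|^2/Q_D\big)''=\frac2{Q_D}\|M_D'-y_DQ_D'\|^2+2\langle y_D,M_D''\rangle .$$
The cut $\alpha$ contributes $\sigma_{D\alpha}t_\alpha\zeta_\alpha$ to $M_D'$ and $-\sigma_{D\alpha}t_\alpha^2e_l/\rho_l(x)$ to $M_D''$. Thus (S2) says exactly that $\Phi''\le0$.

Suppose $A$ is upper at cuts on rays $i\ne j$. Give speed $1$ to its cut on ray $i$ and to all cuts below it. Give speed $-1$ to its cut on ray $j$ and to all cuts below it. Keep the other cuts fixed.

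The $E$-component of every $M_D$ is affine in time. If $D$ meets ray $l$ in an interval with coordinates $u>u'$, then
$$h_l(M_D)=\sqrt{\theta_l}\,\big(\sqrt u-\sqrt{u'}\big)+qH\,\mathbf 1_{\xi\in D}.$$
For $D\ne A$, either neither coordinate moves, or only $u'$ moves, or both move together. In each case $h_l(M_D)$ is nonnegative and convex in time. The function $M^2/Q$ is jointly convex and is increasing in $M\ge0$. So $\|M_D\|^2/Q_D$ is convex in time.

The mass of $A$ is constant. For $l=i,j$ we have $h_l(M_A)=\sqrt{\theta_lu}-b$, with a constant $b\ge0$ by (1). Its square $\theta_lu-2b\sqrt{\theta_lu}+b^2$ is convex. The squared norm of the $E$-component has second derivative $2\|o_i-o_j\|^2>0$. Hence $\Phi''>0$, a contradiction.

**Step 2: a cell adjacent to a cut meets only one ray.** Suppose a cell $D$ has mass $m$ on ray $l$, and let $j\ne l$. The $E$-component of $y_D$ has $l$-th barycentric coordinate at least $m/Q_D$. Affine independence gives
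$$\|y_D-o_j\|\ge c\,m/Q_D.\tag{8}$$

First let $A$ be upper at a cut on ray $j$, and suppose it meets ray $l\ne j$. By Step 1 it holds the bottom interval of ray $l$. By (7) and (8) this interval has vanishing mass, so it ends at a cut of height $(1+o(1))s_l$. Then (6) gives $y_A=o_l+O(H^{-2})$. Applying (6) on ray $j$ now gives $\|y_A-o_j\|^2\le2T_j\cdot O(H^{-2})\to0$. This is impossible.

Next let $B$ be the bottom cell of a ray $j$ whose lowest cut has height $x$. If $x\le2s_j$, then (6) gives $\|y_B-o_j\|\to0$. Otherwise $Q_B\ge c$, and (2) and (6) give the same conclusion. So $B$ is not the bottom cell of a second ray that has a cut. By (8) it contains no other whole ray. By the preceding paragraph it is not an upper cell on another ray.

**Step 3: the hub alone is not a cell.** Otherwise at most $k-1$ cells cover the $k$ rays, so some cell $D$ meets two rays. By Step 2 it contains both entirely. Let $j$ be one of them. By (2) and (8), the squared distance from the tip of ray $j$ to $y_D$ is
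$$T_j^2-2T_jh_j(y_D)+\|y_D-o_j\|^2\ge T_j^2-O(1/H)+c.$$
The tip is therefore strictly closer to $\xi$, contradicting (S1).

**Step 4: the top cell of a cut ray.** By Step 3, our counterexample must have a cut. Let $Z$ be the cell containing the hub. If $Z$ is upper at a cut, let $j$ be that ray. Otherwise let $j$ be any ray with a cut.

Drop the index $j$ from $\theta,s,T$. Let the cuts be $x_1<\dots<x_n$, and put $x_0=s$ and $x_{n+1}=T$. Let $A_i$ be the cell occupying $[x_i,x_{i+1}]$. Let $R_i$ be the distance from cut $i$ to the nearest mean. This distance is 1-Lipschitz along the ray, so $\delta_i=x_i-R_i$ is nondecreasing in $i$.

We have $Z\ne A_n$. Indeed, if $Z=A_n$, then
$$Q_Z\|y_Z-o_j\|^2=\frac{\theta^2/(4x_n^2)+q^2\big(\|\xi-o_j\|^2-H^2\big)}{\theta/(4x_n^2)-\theta/(4T^2)+q}=\theta,$$
contradicting (7). So the mean of $A_n$ lies on the ray at height $2x_nT/(x_n+T)$, and
$$\delta_n=\frac{2x_n^2}{x_n+T}.\tag{9}$$

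We claim that $x_n=o(T)$. Put $r_i=x_{i+1}/x_i$. The product of these ratios is $T/s\to\infty$, so one of them diverges. It suffices to show that $r_{i-1}\to\infty$ implies $r_i\to\infty$ for $1\le i\le n$.

Assume $r_{i-1}\to\infty$. Then $A_{i-1}$ has mass at least $(1-o(1))\theta/(4x_{i-1}^2)$. By (1), $h_j(y_{A_{i-1}})=O(x_{i-1})=o(x_i)$. Thus $R_i\ge(1-o(1))x_i$, and (5) gives
$$\frac1{r_i}\Big(1-\mathbf 1_{A_i=Z}\,\frac{x_{i+1}}T\Big)\to0.$$
If $r_i$ stays bounded, then $A_i=Z$, $i<n$, $x_{i+1}/T\to1$ and $x_i\asymp H$. Applying (5) at cut $i+1$ gives $R_{i+1}=o(H)$. But $Q_Z=O(q)$, so for any $l\ne j$,
$$R_{i+1}\ge h_l(y_Z)=qH/Q_Z\ge cH.$$
This contradiction proves the claim. Consequently,
$$\|\xi-y_{A_n}\|^2=\|\xi-o_j\|^2-(4-o(1))Hx_n.\tag{10}$$

**Step 5: the hub is closer to $y_{A_n}$ than to $y_Z$.** This will contradict (S1).

*Case 1: $Z=A_i$ with $1\le i<n$.* By (5) and (9),
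$$\frac{x_i^2}2\Big(\frac1{x_n}-\frac1T\Big)\le\delta_i\le\delta_n=o(x_n).$$
So $x_i=o(x_n)$, and (6) gives $\|y_Z-o_j\|=o(x_n)$. Hence $\|\xi-y_Z\|^2\ge\|\xi-o_j\|^2-o(Hx_n)$, which exceeds (10).

*Case 2: $Z$ is upper at no cut.* We first check that $\delta_1\ge s/2$.

- If $A_0\ne Z$, then $\delta_1$ is the mean height of $A_0$, which is at least $s$.
- If $A_0=Z$ and $Q_Z\ge c$, the hub moves that mean by only $O(qH)=o(s)$.
- If $A_0=Z$ and $Q_Z\to0$, then $x_1/s\to1$. Since $h_j(y_{A_1})\le2x_1$, inequality (4) gives $R_1^2\le4Q_Zx_1^4/\theta=o(s^2)$.

Now (9) and $\delta_n\ge s/2$ give $x_n\ge cH^{-1/2}$. By (10),
$$\|\xi-y_{A_n}\|^2\le kH^2+O(1)-cH^{1/2}.$$

On the other hand, $h_l(y_Z)=O(H^{-2})$ for every $l$. If $Q_Z\ge c$, this is (2). If $Q_Z\to0$, then by Step 3 the cell $Z$ holds a bottom interval ending at a cut of height $O(H^{-2})$, and (6) applies. Thus $\|\xi-y_Z\|^2\ge kH^2-O(1/H)$, again a contradiction.

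This proves the first assertion. If there are $k$ cells, each contains exactly one ray. Then (3) and (S1) place the hub with ray 1. ∎

#### A.2.3 Proof of Lemma 4.3

Write $p=p_\tau$ and rescale the loss to $F_p+F/\lambda$. We index the points of $\nu_\tau$ by the points of $\nu$ from which they came. The translations tend to 0 and the factors tend to 1, so they affect none of the limits below.

**Optimality conditions.** The centers are distinct. Otherwise, replacing two copies of $w$ by $w\pm tv$ would lower the loss to first order in $t>0$, because $p$ is positive.

Assign each data point to a nearest center and freeze this assignment. The resulting function bounds the loss from above and equals it at $W$, so it also has a local minimum at $W$. Let $Q_a$ be the mass of the cell $U_a$ under $p+\mu/\lambda$. By (P2), $w_a$ is the mean of its cell, and
$$J(v)\le\sum_aQ_a\|v_a\|^2\quad\text{for all }v.\tag{11}$$
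Move only $w_a$, and sum (11) over an orthonormal basis of directions. On a common face we have $\|w_a-w_b\|\le2\|z-w_a\|$, so
$$\int_{\partial U_a}\|z-w_a\|\,p\,dS\le2dQ_a .$$

For $r>0$, let $\chi$ be a $(1/r)$-Lipschitz cutoff with values in $[0,1]$ that is 0 on $B(w_a,r)$ and 1 outside $B(w_a,2r)$. Put
$$f_r=\chi\mathbf 1_{U_a},\qquad\bar f_r(z)=\mathbb Ef_r(z+\tau G).$$
The $p$-weighted total variation of $f_r$ is at most $(2d+1)Q_a/r$. The density $p$ is a $\nu_\tau$-mixture of Gaussians. Differentiating under the expectation, and applying (P3) to each Gaussian, gives
$$\int\|\nabla\bar f_r\|\,d\nu_\tau\le C_rQ_a,\qquad\int\mathbb E\big|f_r(z+\tau G)-\bar f_r(z)\big|\,d\nu_\tau(z)\le C_r\tau Q_a.\tag{12}$$

**The limit partition.** Pass to a subsequence on which each $Q_a$ converges and $w_a\to y_a\in\mathbb R^d\cup\{\infty\}$. Call $a$ *live* if $\lim Q_a>0$, and *idle* otherwise. Let $\pi_a^\tau(z)=\Pr(z+\tau G\in U_a)$.

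At distance more than $3r$ from $y_a$, we have $\bar f_r=\pi_a^\tau+o(1)$. There the second integrand in (12) is $2\pi_a^\tau(1-\pi_a^\tau)+o(1)$.

The first bound in (12) controls the variation of $\bar f_r$ along each ray. By Helly's selection theorem and a diagonal argument in $r$, we may assume that $\pi_a^\tau\to\pi_a$ pointwise on the skeleton. The second bound shows that $\pi_a\in\{0,1\}$ at $\nu$-almost every point other than $y_a$. Since $U_a$ is convex, the set $\{\pi_a=1\}$ meets each ray in an interval.

Moreover, $Q_a\to\int\pi_a\,d\nu$ and $Q_aw_a\to\int z\,\pi_a\,d\nu$. So each live center converges to the mean of its limit cell. If $\pi_a(z)>0$, then $z$ is at least as close to $y_a$ as to any finite $y_b$, live or idle.

The hub can be shared only among centers tending to $\xi$. A live center with limit $\xi$ has no ray mass: its $E$-component excludes rays $2,\dots,k$, and its $e_2$-coordinate then excludes ray 1. Merging these centers, if there are any, gives a partition satisfying (S1).

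**Condition (S2).** Given $(t_\alpha)$, set
$$v_A=Q_A^{-1}\sum_\alpha\sigma_{A\alpha}t_\alpha(\zeta_\alpha-y_A)$$
for the limit cells, and set $v_a=0$ for idle centers. Let $S=\sum_AQ_A\|v_A\|^2$, which is the left side of (S2).

Let $a(z)$ index the center nearest to $z$, and put $\psi(z)=\langle z-w_{a(z)},v_{a(z)}\rangle$. Walk up ray $j$ after translating it by $\tau G$. At each face crossed, $\psi$ jumps by some amount $[\psi]$, and $h_j(w_{a(z)})$ jumps by some $[h]>0$.

For $z$ on the face between $U_a$ and $U_b$, the map $(z,x)\mapsto z-xe_j$ has Jacobian $[h]/\|w_a-w_b\|$. Change variables in $J$, and drop the nonnegative contributions of the hub and of faces parallel to a ray. This gives
$$J(v)\ge\sum_j\omega_j\,\mathbb E\sum_{\text{crossings of ray }j}\rho_j(x)\frac{[\psi]^2}{[h]}.$$

Keep only the crossings within a small height $\beta$ of a cut $\alpha$, with lower cell $B$ and upper cell $A$. With probability tending to one, $\|\tau G\|\le\sqrt\tau$ and this window starts in the Voronoi cell of $B$ and ends in that of $A$. On this event the jumps $[h]$ sum to $h_j(y_A)-h_j(y_B)+o(1)$. The jumps $[\psi]$ sum to
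$$\langle\zeta_\alpha-y_A,v_A\rangle-\langle\zeta_\alpha-y_B,v_B\rangle+O(\beta)+o(1).$$
At each of these crossings use $\rho[\psi]^2/[h]\ge2t_\alpha[\psi]-t_\alpha^2[h]/\rho$. Let $\tau\to0$ and then $\beta\to0$. Inequality (11) becomes $2S-\sum_\alpha t_\alpha^2\ell_\alpha\le S$, which is (S2). ∎

#### A.2.4 Proof of Lemma 4.4

By Lemma 4.2, the limit cells are unions of whole rays, one of them with the hub, and no merging took place. Their means are distinct by affine independence. A single ray without the hub has its mean in the interior of that ray. Every other mean has at least two positive $e$-coordinates and differs from $\xi$, so it lies off the skeleton.

**An idle cell concentrates at its center.** Let $b$ be idle, and form $f_r$ for $U_b$. We have $\int\bar f_r\,d\nu_\tau\le Q_b\to0$. By (12), the variation of $\bar f_r$ along each ray also vanishes. So $\bar f_r\to0$ uniformly on the skeleton, for every $r$.

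Since $\mathbf 1_{f_r>0}\le f_{r/2}$, eventually $\Pr(f_r(z+\tau G)=0)\ge1/2$ for every skeleton point $z$. The second integrand in (12) is then at least $\bar f_r(z)/2$. Therefore
$$p\big(U_b\setminus B(w_b,2r)\big)\le\int\bar f_r\,d\nu_\tau=o(Q_b).\tag{13}$$

Let $y=y_b$, and let $U$ be the union of the idle cells whose centers tend to $y$. We contradict (13) for each possible $y$.

**Infinite limit.** Here $U$ eventually contains no data point. Let $w$ be the diverging center of smallest norm $L$. Then $U$ contains $B(3w/4,1)$, which has $p$-mass at least $e^{-(0.8L)^2/2\tau^2}$. The balls of radius 2 around the diverging centers have total mass at most $e^{-(0.9L)^2/2\tau^2}$. This contradicts (13) with $r=1$.

**Finite limit.** Let $\Omega$ be the open convex set of points strictly closer to $y$ than to every other finite limit point. At most one live center $w_a$ tends to $y$.

- If there is none, put $\Omega^+=\Omega$.
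- If there is one, pass to a subsequence with $(w_b-w_a)/\|w_b-w_a\|\to n$, and put $\Omega^+=\{z\in\Omega:\langle z-y,n\rangle>0\}$.

Every compact subset of $\Omega^+$ eventually lies in $U$. So $p(U)\ge e^{-C/\tau^2}$, and the data mass $1/\lambda$ is $o(p(U))$. By (13), for every $r>0$,
$$p\big(U\setminus B(y,r)\big)=o\big(p(U\cap B(y,r))\big).\tag{14}$$

Suppose first that $y$ is off the skeleton. Then $\Omega^+$ contains a point strictly closer to the skeleton than $y$ is. This is clear if $\Omega^+=\Omega$. Otherwise $y$ is the mean of a limit cell, so some point $z$ of that cell has $\langle z-y,n\rangle\ge0$. This point lies in the closure of $\Omega$, and hence in the closure of $\Omega^+$.

A small ball around such a closer point has exponentially more $p$-mass than $B(y,r)$, when $r$ is small. This contradicts (14).

Suppose now that $y$ is on the skeleton. Then $\nu(\Omega)>0$, so a live center $w_a$ tends to $y$. Thus $y$ is interior to some ray $j$. Choose $r$ so that $B(y,20r)$ lies in $\Omega$ and meets the skeleton only in the interior of that ray.

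On $B(y,4r)$, the density $p(z)$ is within constant factors of $\tau^{1-d}e^{-D(z)^2/2\tau^2}$, where $D(z)$ is the distance to the line of the translated ray. Hence $p(z\pm3re_j)\ge c\,p(z)$ on $B(y,r)$.

If $z\in B(y,r)\setminus U_a$, then by convexity one of $z\pm3re_j$ is also outside $U_a$. That point lies in $U\setminus B(y,r)$. So $p(U\setminus B(y,r))\ge\frac c2\,p(U\cap B(y,r))$, again contradicting (14). ∎

#### A.2.5 Proof of Theorem 4.1

We have $\int\|z-o_i\|^2d\nu_i=O(H^{-4}\log H)$. So item 2 holds once $H$ is large and $\tau$ is small. Fix $H$ large enough for this and for Lemmas 4.1 and 4.2.

Choose a ball $\mathcal N$ around $W^*$, independent of $\tau$, on which all Voronoi faces stay a positive distance from the data and the skeleton. By (P2), uniformly on $\mathcal N$ and in $\lambda$,
$$\nabla^2F^+=2\operatorname{diag}(m_1I,\dots,m_kI)+o(1)\qquad(\tau\to0).$$
This proves item 3. By Lemma 4.1 and Assumption 1-$\mathcal A$, $W^*$ is stationary. It is therefore the only local minimizer in $\mathcal N$.

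Suppose that for arbitrarily small $\tau$, some $\lambda\ge e^{1/\tau^3}$ admits a local minimizer that is not an ordering of $W^*$. By Lemmas 4.2–4.4, a subsequence converges to the means of a stable partition with $k$ cells. These means are $c_1,\dots,c_k$. After reordering, the minimizers eventually lie in $\mathcal N$, a contradiction.

So we may fix a small $\tau$ and take $\lambda_0=e^{1/\tau^3}$. A global minimizer exists by (P1), and it must be an ordering of $W^*$. Hence $g$ is valid. ∎

### A.3 Lower Bound Proof

#### A.3.1 Proof of Theorem 4.2

Let $P_i$ be the augmented measure restricted to $V_i$. By validity it has mass $1/7$ and mean $c_i$. Write $F^*=F^+(W^*)$ and $\gamma=1/200$. We also evaluate $F^+$ on lists of eight centers.

**Tails.** For every $i$, every unit vector $u$ and every $t>0$,
$$P_i\big(\langle z-c_i,u\rangle\ge t\big)\le\frac{\gamma^2}{7t^2}.\tag{15}$$
To see this, choose $l\in\{6,7\}$ with $l\ne i$, and move the center $c_l$ to $c_i+tu$. Serving cluster $l$ from the other of $c_6,c_7$ costs $\gamma^2/7$. Every point counted in (15) saves at least $t^2$. Optimality of $W^*$ gives the bound.

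For $w=c_i+tu$,
$$\|z-w\|^2-\|z-c_i\|^2\ge\frac{t^2}2-2t\Big(\langle z-c_i,u\rangle-\frac t4\Big)_+ .$$
By (15), the subtracted term has $P_i$-integral at most $8\gamma^2/7$. Summing over clusters and centers gives the lower bound below, for any $W$ with at most eight centers:
$$\frac1{14}\sum_i\operatorname{dist}(c_i,W)^2-64\gamma^2\le F^+(W)-F^*\le\frac17\sum_i\operatorname{dist}(c_i,W)^2.\tag{16}$$
The upper bound comes from serving each cluster by one center.

**The configuration.** Let $Y$ be an optimal list of eight centers. Since $F^+(Y)\le F^*$, (16) places a center of $Y$ within $0.15$ of each $c_i$. The points $c_1,\dots,c_6$ account for six distinct centers.

Each of the two remaining centers is closer than $\Delta/2$ to at most one pair. So some pair, with midpoint $\bar c$, has two nearby centers $Y_{\rm near}$ and is at distance at least $\Delta/2$ from the other six centers $Y_{\rm far}$.

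Let $w_0$ minimize $F^+(w,Y_{\rm far})$ over $\|w-\bar c\|\le3$, and set $W_0=(w_0,Y_{\rm far})$. Comparing with $w=\bar c$ in (16) gives $F^+(W_0)\le F^*+0.26$.

**Item 1.** Write $W=(w,W_{\rm far})$. The centers in $W_{\rm far}$ are at least $\Delta/3$ from $\bar c$. So the chosen pair contributes at least $1/2$ to the sum in (16), and
$$F^+(W)-F^*\ge\tfrac1{28}-64\gamma^2>\tfrac1{30}.$$

For the second inequality we may assume $F^+(W)\le F^+(W_0)$. By (16), every $c_i$ is then within 2 of $W$. In particular $\|w-\bar c\|\le3$. We claim that
$$F^+(w,Y_{\rm far})+F^+(Y_{\rm near},W_{\rm far})\le F^+(W)+F^+(Y)+C/\Delta.\tag{17}$$
The two terms on the left are at least $F^+(W_0)$ and $F^+(Y)$, so (17) completes item 1.

To prove (17), let $a,b,A,B$ be the squared distances from a point $z$ to $w,Y_{\rm near},Y_{\rm far},W_{\rm far}$. We must bound the integral of
$$\min(a,A)+\min(b,B)-\min(a,B)-\min(b,A).$$
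This is at most $2|a-b|$. It vanishes if $\max(a,b)\le\min(A,B)$ or if $\min(a,b)\ge\max(A,B)$.

Call a point of cluster $i$ *exceptional* if, among the centers of $Y$ and $W$, it is closer to some $y$ with $\|y-c_i\|\ge\Delta/4$ than to some $y'$ with $\|y'-c_i\|\le4$. A non-exceptional point satisfies the first vanishing condition if $c_i$ is within 1 of $\bar c$, and the second otherwise.

An exceptional point has $\langle z-c_i,u\rangle\ge\Delta/10$ for $u=(y-y')/\|y-y'\|$. By (15), the exceptional set $S$ has $P_i(S)=O(\Delta^{-2})$. For every unit vector $u$, it follows that
$$\int_S|\langle z-c_i,u\rangle|\,dP_i\le C\int_0^\infty\min(\Delta^{-2},t^{-2})\,dt=O(1/\Delta).$$
Finally,
$$|a-b|\le C\Delta+2\sum_{y\in Y_{\rm near}}|\langle z-c_i,y-w\rangle|,\qquad\|y-w\|\le4.$$
Integrating over $S$ proves (17).

**Item 2.** Freezing the assignments, with ties broken arbitrarily, gives
$$F^+(W+V)\le F^+(W)+\langle\nabla F^+(W),V\rangle+\|V\|^2.\tag{18}$$
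Add (18) at $W_0$ for $V$ and $-V$, and apply item 1 to $W_0-V$. This shows that every start within $\Delta^{-1/2}$ of $W_0$ has loss at most $F^+(W_0)+C/\Delta$.

By (18), a step of size at most $1/2$ lowers the loss by at least its squared length. For large $\Delta$ the initial excess loss is below 1, so every step has length at most 1.

Let $N$ be the first time that the iterate is more than $\Delta/20$ from $W_0$. If there is no such time, item 1 applies forever. Otherwise the iterate at time $N$ is still within $\Delta/10$ of $W_0$. By item 1, the squared lengths of the first $N$ steps sum to at most $C/\Delta$. The Cauchy–Schwarz inequality gives
$$(\Delta/20-1)^2\le CN/\Delta,$$
so $N\ge c\Delta^3$. Up to that time the excess loss is at least $1/30$. ∎
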